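# The price of transitivity in causal relevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic causal irrelevance is not transitive, and Galles and Pearl observed that giving variables more control over their children need not make it so. We determine how much control is needed and what it costs when there is feedback. Throughout, all variables take $q$ values and every submodel has a unique solution.

Suppose that, in every context, each parent can reach a fraction $a$ of its child's values and each variable's private error can reach a fraction $b$, with $a,b$ rational. For recursive models, this guarantees transitivity exactly when $a=1$ or $a+b>3/2$. Complete control ($a=1$) also guarantees it under feedback. However, complete control is available on all graphs of feedback number at most $k$ if and only if every prime factor of $q$ divides $q$ at least $k+1$ times. For additive errors the dividing line is $a=1/2$. At one half, four values suffice on every graph, but transitivity can fail. Any fixed larger fraction ensures transitivity, but requires $2^{\Omega(k)}$ values on a graph with $O(k^2)$ nodes and feedback number at most $k$.

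## 1. Introduction

In [6], Galles and Pearl studied statements of the form "$X$ has no effect on $Y$ while $Z$ is held fixed". They showed that, read deterministically, these statements obey every axiom of path interception in directed graphs but one. The exception is transitivity, and its failure keeps the graph of a model from being an exact picture of the model's irrelevances.

Their counterexample [6, Section 4.6] has binary $X$ and $U$, with $W=X+2U$ and $Y=(W>1)$. Here $X$ can reach only two of the four values of $W$, and $Y$ does not distinguish those two. They then give $X$ more control over the intermediate variables and find that transitivity still fails. This raises two questions. How much control is enough? And can that much control be had on cyclic graphs, where every submodel must keep a unique solution?

We answer both for models whose variables share a domain of $q$ values.

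- Among conditions on single mechanisms that ignore the names of values, only *complete control* guarantees transitivity: each mechanism must be a bijection in each parent (Theorems 5 and 6).
- In recursive models with private errors, the errors can make up for a lack of control, and we find the exact trade-off (Theorem 7).
- Complete control is possible on every graph of feedback number at most $k$ exactly when $p^{k+1}$ divides $q$ for each prime $p$ dividing $q$ (Theorem 8). The least such $q$ is $2^{k+1}$. The lower bound assumes no linearity or other algebraic form.
- An exponential lower bound holds on graphs with $O(k^2)$ nodes. It persists for almost complete control and, when the errors are additive, for any fixed level of control above one half (Theorem 11).

Transitivity has mostly been studied for causation between particular events [1, 8]. One of Halpern's sufficient conditions [8] asks that the first variable be able to drive the intermediate one to any value. The complete-control case of Theorem 5 adapts that idea to feedback. Bonet [2] added further axioms to those of [6], including a weak form of transitivity.

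The question of domain size is trivial if control is not required. Gadouleau and Richard [5] show that every digraph supports a three-valued system converging to a unique fixed point. Halpern [7, Example 2.1] gives a three-valued cycle with complete control, whereas Theorem 8 shows that three values do not serve all graphs of feedback number one. The closest lower bound we know is that of Kane, Lovett and Rao [9]. They prove that labelling the edges of $K_{n,n}$ so that no simple cycle has alternating sum zero requires an exponentially large abelian group. In our problem the cycles are directed and no group is given, and the methods are different.

Section 2 gives the definitions, and Section 3 relates control to transitivity. Section 4 finds the domain sizes that allow complete control. Section 5 treats small graphs and partial control.

## 2. Causal models and control

The first two definitions are those of [6], specialized to a common finite domain.

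**Definition 1** (*Causal model*). A $q$-valued causal model $M$ has a finite set $V$ of variables, each ranging over a set $D$ of size $q\ge2$, a background state $u$, and equations
$$X=f_X(pa_X,u),\qquad X\in V,$$
where $pa_X$ lists the values of a set $PA_X\subseteq V\setminus\{X\}$ of parents. To *freeze* a variable is to replace its equation by a constant. A *submodel* is obtained by freezing any set of variables, possibly empty. Every submodel must have exactly one solution for each $u$.

The graph $G(M)$ has an arc into $X$ from each member of $PA_X$, and we call $M$ a model *on* this graph. The model is *recursive* if the graph is acyclic. All graphs are finite, directed and without loops. The *feedback number* of a graph is the least number of nodes whose removal leaves it acyclic.

**Definition 2** (*Causal irrelevance*). For disjoint sets $X,Y,Z$ of variables, $(X\not\to Y\mid Z)$ holds if, for every $u$ and in every submodel that freezes $X\cup Z$, changing the values given to $X$ leaves $Y$ unchanged.

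A later variant [2] forbids freezing members of $Y$. The two versions agree when $Y$ is a single variable.

A model is *transitive* if, for all such $X,Y,Z$ and every variable $W$ outside them,
$$(X\not\to Y\mid Z)\ \Longrightarrow\ (X\not\to W\mid Z)\ \vee\ (W\not\to Y\mid Z).$$
If $Z$ intercepts all directed paths from $X$ to $Y$, then $(X\not\to Y\mid Z)$ [6, Section 4.7.1]. We call $G(M)$ a *perfect map* if the converse also holds. In that case $M$ is transitive, because path interception is.

Our counterexamples will have variables $X_0,\dots,X_L$ in which, given the empty set, each is relevant to the next but $X_0$ is irrelevant to $X_L$. Transitivity then fails for $X_0,X_{j-1},X_j$, where $j$ is least with $(X_0\not\to X_j\mid\emptyset)$.

**Definition 3** (*Control*). A *section* is a function $D\to D$ obtained from some $f_X$ by fixing $u$ and all parents but one. A model has *control at least $a$* if every section takes at least $aq$ values. It has *complete control* if every section is a permutation.

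**Definition 4** (*Private errors*). A model has *private errors* if $u=(u_X)_{X\in V}$ ranges over a product set and $f_X$ depends on $u$ only through $u_X$. It then has *spread at least $b$* if, for all $X$ and $pa_X$, varying $u_X$ gives $X$ at least $bq$ values. The errors are *additive* if $D$ is an abelian group, each $u_X$ ranges over $D$, and $f_X=g_X(pa_X)+u_X$.

Spread 1 is the usual positivity assumption. Additive errors with arbitrary $g_X$ are a standard model for discrete data [11].

As an example, take any graph, let $D=\mathbb Z_4$, and put
$$X=2\sum_{W\in PA_X}W+u_X.\tag{1}$$
An unfrozen variable has the parity of its error, and the parities determine all values. So every submodel has a unique solution, and a variable is relevant only to its children. This model has additive errors and control $1/2$, the degree of control that $X$ has over $W$ in the example of [6]. On the chain $X\to W\to Y$ it is not transitive.

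## 3. How much control restores transitivity

### 3.1. Two sufficient conditions

**Theorem 5** (*Perfect maps*). *Let $M$ be a causal model, recursive or not. If $M$ has complete control, or has additive errors and control greater than $1/2$, then $G(M)$ is a perfect map.*

**Proof.** Let $X_0\to\dots\to X_L$ be a shortest path from $X$ to $Y$ that avoids $Z$, and freeze every variable off this path. It suffices to find a state $u$ in which changing $X_0$ changes $X_L$. By minimality, the only unfrozen parents of $X_i$ are $X_{i-1}$ and possibly some later variables of the path.

We build two assignments backwards, starting with different values for $X_L$. Suppose that $X_i,\dots,X_L$ have values in both, those of $X_i$ being $y$ and $y'$. We want values for $X_{i-1}$ that satisfy the equation of $X_i$ in both assignments.

Under complete control such values exist for any $u$ fixed in advance. With additive errors, let $A$ and $A'$ be the sets of values of $g_{X_i}$ in the two assignments as $X_{i-1}$ varies. Both have more than $q/2$ elements, so we can choose $u_{X_i}\in(y-A)\cap(y'-A')$, and the required values again exist.

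At the end we have solutions, under one state $u$, for two settings of $X_0$. They differ at $X_L$. ∎

### 3.2. Why mechanisms alone require complete control

A *relabelling* of $f:D^m\to D$ is obtained by applying a permutation of $D$ to each argument.

**Theorem 6** (*Necessity*). *Suppose that $f:D^m\to D$ depends on all its arguments and has a section that is not a permutation. Then there is an intransitive recursive model in which every variable with parents has a relabelling of $f$ as its mechanism.*

**Proof.** Say that $f(\cdot,c)$ identifies two values. Take parentless variables $X_0$ and $Z=(Z_2,\dots,Z_m)$. We append variables $X_i=f(\pi_i(X_{i-1}),\rho_i(Z))$, where $\pi_i$ is a permutation and $\rho_i$ permutes the values of each coordinate.

Treat the values $z$ of $Z$ in turn. Suppose that, with $Z=z$, the last variable still takes two different values as $X_0$ varies. Append a variable for which $\rho_i(z)=c$ and $\pi_i$ sends those two values to a pair identified by $f(\cdot,c)$. This lowers the number of values for $z$ and raises it for no other setting of $Z$.

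Eventually $X_0$ is irrelevant to the last variable, although each $X_{i-1}$ is relevant to $X_i$. ∎

### 3.3. Trading control for spread

**Theorem 7** (*Threshold*). *For rational $a,b\in(0,1]$, the following are equivalent.*

1. *Every recursive model with private errors, control at least $a$ and spread at least $b$ is transitive, whatever $q$ may be.*
2. *The graph of every such model is a perfect map.*
3. *Either $a=1$ or $a+b>3/2$.*

Under positivity, for example, control above $1/2$ suffices. If parents and errors have equal reach, the threshold is $3/4$. The length of the paths plays no role.

**Proof.** We have seen that (2) implies (1). Appendix B gives counterexamples to (1) whenever (3) fails, and Theorem 5 covers $a=1$. So assume $a+b>3/2$.

Take a shortest path as in Theorem 5 and freeze the other variables. As the model is recursive, what remains is a chain $X_i=f_i(X_{i-1},u_i)$. Define an undirected graph $R_i$ on $D$ by joining two values if, for a single choice of $u_1,\dots,u_i$, they are the values of $X_i$ under two settings of $X_0$.

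We claim that $R_i$ has a connected set of at least $bq$ values. This is true of $R_0$, which is complete. Let $C$ be such a set in $R_{i-1}$. Since $u_i$ can be chosen independently of the earlier errors, each image $f_i(C,u_i)$ is connected in $R_i$. Its size is at least
$$aq-(q-|C|)\ \ge\ (a+b-1)q\ >\ q/2.$$
Any two of these images therefore meet, and their union is connected. By the assumption on spread, the union has at least $bq$ elements. This proves the claim.

Since $bq>q/2\ge1$, the graph $R_L$ joins two distinct values. Hence changing $X_0$ can change $X_L$. ∎

## 4. Complete control under feedback

### 4.1. The admissible domain sizes

On an acyclic graph, complete control is available for every $q$. On a cyclic graph it competes with the uniqueness of solutions.

**Theorem 8** (*Domain sizes*). *Let $k\ge1$ and $q\ge2$. The following are equivalent.*

1. *Every graph of feedback number at most $k$ carries a $q$-valued causal model with complete control.*
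2. *Every prime $p$ dividing $q$ satisfies $p^{k+1}\mid q$.*

*When (2) holds, the models can be chosen to have additive errors.*

For $k=1$ the admissible sizes are $4,8,9,16,25,27,32,36,\dots$. So adding values can destroy the property, and no prime number of values has it.

**Proof that (2) implies (1).** First let $q=p^e$ with $e>k$. Let $D$ be the field with $q$ elements, and let $t\in D$ have degree $e$ over $\mathbb F_p$. Choose a set $F$ of at most $k$ nodes meeting every cycle, and put
$$X=c_X\sum_{W\in PA_X}W+u_X,\qquad c_X=\begin{cases}t,&X\in F,\\1,&X\notin F.\end{cases}$$
Every section is a permutation.

The determinant of the linear system of any submodel is $P(t)$, where $P$ is a polynomial over $\mathbb F_p$ of degree at most $k$. Replacing $t$ by $0$ makes the system recursive, so $P(0)=1$. Since $t$ has degree $e>k$, we get $P(t)\ne0$, and there is exactly one solution.

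For general $q$, take the product of the models for its prime-power factors. ∎

The converse must deal with arbitrary mechanisms that differ from node to node. We shall design a graph that forces a single algebraic structure to appear among them. We first describe that structure.

### 4.2. Quasigroups and multiple solutions

A *quasigroup* operation $*$ on $D$ is one that is a permutation in each argument. A relation $R\subseteq D^2$ is *closed* if $(x,x'),(y,y')\in R$ implies $(x*y,x'*y')\in R$. A *congruence* is a closed equivalence relation. We write $\alpha\vee\beta$ for the least congruence containing $\alpha$ and $\beta$. The next lemma is classical and rests on Mal'cev's argument [10].

**Lemma 9** (*Congruences*). *In a finite quasigroup:*

1. *every reflexive closed relation is a congruence;*
2. *all classes of a congruence $\alpha$ have the same size, denoted $|\alpha|$;*
3. *$|\alpha\vee\beta|\,|\alpha\cap\beta|=|\alpha|\,|\beta|$ for all congruences $\alpha,\beta$.*

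**Proof.** (1) Multiplication by a member of $R$, on either side, is injective on the finite set $R$ and so permutes it. Hence $R$ is closed under left and right division, and therefore under
$$m(x,y,z)=(x/(y\backslash y))*(y\backslash z).$$
This operation satisfies $m(x,y,y)=x$ and $m(y,y,z)=z$. Applying it to $(x,x),(x,y),(y,y)$ gives symmetry. Applying it to $(x,y),(y,y),(y,z)$ gives transitivity.

(2) Left multiplication by $c$ injects the class of $x$ into the class of $c*x$, and $c*x$ can be any element.

(3) The composite $\alpha\circ\beta$ is reflexive and closed, so it equals $\alpha\vee\beta$. For fixed $x$ there are $|\alpha||\beta|$ pairs $(y,z)$ with $x\,\alpha\,y\,\beta\,z$. Each $z$ that occurs does so with exactly $|\alpha\cap\beta|$ values of $y$. ∎

**Lemma 10** (*Two solutions*). *Let $\mathcal F$ be a set of functions $D^k\to D$ that is closed under a quasigroup operation applied pointwise. Suppose that $\mathcal F$ contains all constants and, for each $j$, a function $x\mapsto\pi_j(x_j)$ with $\pi_j$ a permutation. Suppose also that some prime $p$ has exponent $e$ in $q$, with $1\le e\le k$. Then for any permutations $\sigma_1,\dots,\sigma_k$ there are $\varphi_1,\dots,\varphi_k\in\mathcal F$ for which the system*
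$$x_i=\sigma_i(\varphi_i(x)),\qquad i=1,\dots,k,\tag{2}$$
*has at least two solutions.*

**Proof.** For a congruence $\theta$, let $\nu(\theta)\le e$ be the exponent of $p$ in $|\theta|$. By Lemma 9, $\nu$ is monotone and
$$\nu(\theta\vee\theta')+\nu(\theta\cap\theta')=\nu(\theta)+\nu(\theta').\tag{3}$$
The congruences with $\nu=e$ include $D^2$ and, by (3), are closed under intersection. Let $\alpha$ be the least of them. Put $\tau_j=\pi_j\sigma_j$.

*Claim.* Let $\gamma$ be a congruence with $\nu(\gamma)<e$, and fix $j$. For some $(y,y')\in\alpha$, the congruence generated by $\gamma$ and $(\tau_jy,\tau_jy')$ has a larger value of $\nu$ than $\gamma$.

Suppose not. By (3), the join of two congruences that contain $\gamma$ and have value $\nu(\gamma)$ again has value $\nu(\gamma)$. So the join $\beta$ of all the congruences in the claim has $\nu(\beta)<e$. But $\beta$ contains the image of $\alpha$ under $\tau_j$, which is an equivalence relation with all classes of size $|\alpha|$. Hence $|\alpha|$ divides $|\beta|$ and $\nu(\beta)\ge e$. This contradiction proves the claim.

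Start from the equality relation and apply the claim for $j=1,2,\dots$ until $\nu$ reaches $e$. This takes at most $e\le k$ steps and yields pairs $(y_j,y_j')\in\alpha$. For any remaining $j$ take $y_j=y_j'$. The congruence generated by all the pairs $(\tau_jy_j,\tau_jy_j')$ has $\nu=e$, so it contains $\alpha$. Moreover $y_1\ne y_1'$, since $e\ge1$.

Put $x_j=\sigma_jy_j$ and $x_j'=\sigma_jy_j'$. The relation
$$R=\{(\varphi(x),\varphi(x')):\varphi\in\mathcal F\}$$
is reflexive and closed, hence a congruence. It contains each pair $(\pi_jx_j,\pi_jx_j')=(\tau_jy_j,\tau_jy_j')$, so it contains $\alpha$. For each $i$ we can therefore choose $\varphi_i$ with $\varphi_i(x)=y_i$ and $\varphi_i(x')=y_i'$. Then $x$ and $x'$ are distinct solutions of (2). ∎

### 4.3. Proof of the lower bound

A *relay* from $X$ to $Y$ is a new node whose only parent is $X$ and whose only child is $Y$. Freezing it cuts this one connection.

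**Proof that (1) implies (2) in Theorem 8.** Let $K=q^{q^k}$, the number of functions $D^k\to D$. The graph consists of

- *hubs* $H_1,\dots,H_k$;
- $k2^K$ disjoint complete binary trees of height $K$, with arcs directed towards the roots;
- a relay from every hub to every leaf, and from every root to every hub.

Every cycle meets a hub. Suppose that this graph carries a $q$-valued model with complete control, and fix $u$.

For a tree node $W$, let its *branch* consist of its subtree, including $W$, and the relays entering that subtree. Let $\mathcal F_W$ be the set of functions of the hub values that $W$ can be made to compute by freezing variables of its branch. This set contains the constants. For each $j$ it also contains a permutation of the value of $H_j$, obtained by leaving just one path from $H_j$ unfrozen.

Let $W$ be an internal node with parents $W'$ and $W''$. Their branches are disjoint, so
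$$f_W(\varphi,\psi)\in\mathcal F_W\qquad\text{for all }\varphi\in\mathcal F_{W'},\ \psi\in\mathcal F_{W''}.\tag{4}$$
Fix an element $0\in D$, and consider the permutations $\lambda=f_W(\cdot,0)$ and $\rho=f_W(0,\cdot)$. By (4), composition with $\lambda$ embeds $\mathcal F_{W'}$ in $\mathcal F_W$, and composition with $\rho$ embeds $\mathcal F_{W''}$ in $\mathcal F_W$.

Every tree has an internal node at which both embeddings are onto. Otherwise we could pass from the root to a leaf through $K+1$ nonempty sets of strictly decreasing size, each with at most $K$ elements. At such a node $W$, (4) shows that $\mathcal F_W$ is closed under the quasigroup operation
$$x*y=f_W(\lambda^{-1}x,\rho^{-1}y).$$

Choose one such node in each tree. There are at most $2^K$ possible sets $\mathcal F_W$. Hence $k$ of the chosen nodes, $W_1,\dots,W_k$, have the same set $\mathcal F$.

Freeze every variable outside the branches of the $W_i$ and the paths that lead from $W_i$, through the root of its tree, to $H_i$. Then $H_i=\sigma_i(W_i)$ for a fixed permutation $\sigma_i$. By freezing within the branches, we can make $W_1,\dots,W_k$ compute any $\varphi_1,\dots,\varphi_k\in\mathcal F$. The solutions of the resulting submodel correspond one-to-one to those of (2). They must be unique, so by Lemma 10 no prime has an exponent between $1$ and $k$ in $q$. ∎

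## 5. Small graphs and partial control

The graph of Section 4.3 is enormous, and the argument uses exact bijectivity. Neither feature is needed for an exponential bound.

### 5.1. Exponential lower bounds

Let $B_k$ have $k$ hubs and $4k$ *collectors*, with a relay from every hub to every collector and from every collector to every hub. It has $8k^2+5k$ nodes and feedback number at most $k$.

**Theorem 11** (*Small graphs*). *Let $M$ be a $q$-valued causal model on $B_k$.*

1. *If $M$ has complete control, then $q\ge2^{k-2}$.*
2. *If $M$ has control at least $0.998$, then $q\ge2^{ck}$, where $c>0$ is an absolute constant.*
3. *If $M$ has additive errors and control at least $\frac12+\varepsilon$, with $\varepsilon>0$, then $q\ge2^{c(\varepsilon)k}$, where $c(\varepsilon)>0$ depends only on $\varepsilon$.*

By Theorem 8, $q=2^{k+1}$ is attainable in all three cases. Model (1) shows that part (3) fails for $\varepsilon=0$. With additive errors, then, the exponential cost appears at exactly the level of control at which transitivity becomes guaranteed.

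The proofs adapt the observation of Erdős and Rényi [4] that the subset sums of $O(\log q)$ random elements cover a group of order $q$. A quasigroup version appears in [3]. We need a version for functions that may be far from bijective.

Given a *base point* $v\in D^m$, a point $x\in D^m$ and a set $S$ of coordinates, let $x^S$ agree with $x$ on $S$ and with $v$ elsewhere.

**Lemma 12** (*Covering*). *For each $\varepsilon\in(0,1]$ there is a constant $C$ with the following property. Let $m\ge C\log_2q$, $\theta>0$, $g:D^m\to D$ and $A_1,\dots,A_m\subseteq D$. Suppose that $g$ takes at least $(\theta+\varepsilon)q$ values whenever its $j$th argument ranges over $A_j$ and the others are fixed arbitrarily. Let $x_1,\dots,x_m$ be independent, with $P(x_j=t)\ge\varepsilon/q$ for all $t\in A_j$. Then, for any base point, with probability at least $7/8$ the values $g(x^S)$, $S\subseteq\{1,\dots,m\}$, include more than $\theta q$ distinct elements.*

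The proof is in Appendix A.

### 5.2. Proof of Theorem 11

For parts (1) and (2), fix $u$. Call the solution of $M$ the *actual* solution, and take its hub values $v$ as the base point. Let $h_Y:D^k\to D$ give the collector $Y$ as a function of the hubs. For $x\in D^k$, put
$$I_Y(x)=\{h_Y(x^S):S\subseteq\{1,\dots,k\}\}.$$
When the hubs have values $x$, we can give $Y$ any value in $I_Y(x)$ by freezing some of its incoming relays at their actual values.

Take a hub and two collectors, and freeze the hub's other incoming relays at their actual values. The hub is then a function of the two collectors, given by a $q\times q$ *table*. We use the following observation.

(∗) *There is no $x\ne v$ for which one can assign disjoint pairs $(Y,Y')$ of collectors to the hubs so that each $x_i$ occurs in the table of $H_i$ at a cell of $I_Y(x)\times I_{Y'}(x)$.*

Indeed, freezing the appropriate relays would give a submodel having a solution with hub values $x$. All frozen values are actual, so the actual solution would be a second one. Note also that $x\ne v$ as soon as some $I_Y(x)$ has two elements.

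**Part (1).** Suppose $q<2^{k-2}$, and choose $x$ uniformly. For nonempty $S$, the values $h_Y(x^S)$ are uniform and pairwise independent. To see the independence, condition on all coordinates except one that belongs to just one of the two sets.

By Chebyshev's inequality, a given value is missing from $I_Y(x)$ with probability at most $q/(2^k-1)\le1/4$. By Markov's inequality, $|I_Y(x)|>q/2$ with probability at least $1/2$. So for some $x$ this holds for at least $2k$ collectors.

Assign two of these collectors to each hub. The cells holding $x_i$ lie one in each row and one in each column of the table, so one of them is in $I_Y(x)\times I_{Y'}(x)$. This contradicts (∗).

**Part (2).** Put $\eta=1/500$. Allowing for the relays, each section of $h_Y$, and each row and column of a table, takes at least $(1-2\eta)q$ values. Thus at most $4\eta q$ cells of any row or column share their entry with another cell of that row or column.

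Call a cell *isolated* if its entry occurs nowhere else in its row or column. A table has at least $(1-8\eta)q^2$ isolated cells, and each value occupies at most $q$ of them. Call a value *abundant* if it occupies at least $q/2$. Then all but at most $16\eta q$ values are abundant.

Split the collectors into $2k$ pairs. Let $A_i$ be the set of values abundant in at least three quarters of the corresponding tables of $H_i$. By Markov's inequality, $|A_i|\ge(1-64\eta)q$. Choose the $x_i$ independently and uniformly from the $A_i$.

Since $1-66\eta>3/4+1/10$, Lemma 12 applies to each $h_Y$ with $\theta=3/4$ and $\varepsilon=1/10$, provided $k\ge C\log_2q$. In that case, for some $x$, at least three quarters of the pairs have both $|I_Y(x)|>3q/4$ and $|I_{Y'}(x)|>3q/4$.

For each hub $H_i$, the value $x_i$ is abundant in the tables of at least $k$ of these pairs. So we can assign such pairs to the hubs without repetition. There are at least $q/2$ isolated cells holding $x_i$, and they lie in distinct rows and columns. Fewer than $q/4$ have their row outside $I_Y(x)$, and fewer than $q/4$ have their column outside $I_{Y'}(x)$. This contradicts (∗). Hence $k<C\log_2q$.

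**Part (3).** Choose $x,x'\in D^k$ independently and uniformly. Fix a collector $Y$, and let $r_j$ be the function $g_X$ of the relay $X$ from $H_j$ to $Y$. The differences $\delta_j=r_j(x_j')-r_j(x_j)$ are independent. The image of $r_j$ meets each of its translates in at least $2\varepsilon q$ points, so $P(\delta_j=t)\ge2\varepsilon/q$ for every $t$.

Take $0$ as the base point. Call $Y$ *full* if every element of $D$ has the form
$$g_Y(w+\delta^S)-g_Y(w)\qquad\text{for some }w\in D^k\text{ and }S\subseteq\{1,\dots,k\}.$$

Suppose $\lfloor k/2\rfloor\ge C\log_2q$. Split the coordinates into two halves, and apply Lemma 12 to each with $\theta=1/2$ and $A_j=D$. With probability at least $3/4$, both of the following sets have more than $q/2$ elements:

- the values $g_Y(\delta^S)$, with $S$ in the first half;
- the values $g_Y(-\delta^T)$, with $T$ in the second half.

Every element of $D$ is then a difference $g_Y(\delta^S)-g_Y(-\delta^T)$. Taking $w=-\delta^T$ and the set $S\cup T$ shows that $Y$ is full. So for some $x,x'$ there are $k$ full collectors $Y_1,\dots,Y_k$. Fullness implies $x\ne x'$.

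We extend $x$ and $x'$ to two assignments. Freeze all variables except the hubs, the $Y_i$, the relays entering the $Y_i$, and the relays from $Y_i$ to $H_i$. Every section takes more than $q/2$ values, so every element of $D$ is a difference of two of its values. For each $i$ we can therefore make the following choices in turn.

1. Choose two values for the relay from $Y_i$ to $H_i$ that change $g_{H_i}$ by $x_i'-x_i$.
2. Choose values $y,y'$ for $Y_i$ that change the function $g_X$ of this relay by the difference of the two values just chosen.
3. Choose $w$ and $S$ with $g_{Y_i}(w+\delta^S)-g_{Y_i}(w)=y'-y$. Give the relay from $H_j$ to $Y_i$ the values $w_j$ and $w_j+\delta_j$ if $j\in S$, and freeze it at $w_j$ otherwise.

For each unfrozen $X$, the quantity $X-g_X(pa_X)$ is now the same in both assignments. Taking it as $u_X$ makes both assignments solutions of one submodel, which is impossible. Hence $\lfloor k/2\rfloor<C\log_2q$, and $k<(2C+2)\log_2q$. ∎

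### 5.3. The rest of the transitive range

For general private errors we have a qualitative bound throughout the range of Theorem 7.

**Theorem 13** (*No fixed domain*). *Fix $q$, and let $a,b\in(0,1]$ satisfy $a=1$ or $a+b>3/2$. For all large $k$, the graph $B_k$ carries no $q$-valued causal model with private errors, control at least $a$ and spread at least $b$.*

**Proof.** Theorem 11 covers $a=1$, so let $a+b>3/2$ and suppose there is such a model. Fix $0\in D$. For a hub $H$ and a collector $Y$, freeze the other relays entering $Y$ at $0$. Let $F_{HY}$ be the set of maps from $H$ to $Y$ obtained by varying the errors of $Y$ and of the connecting relay. Define $F_{YH}$ in the same way.

The number of possible pairs $(F_{HY},F_{YH})$ is bounded in terms of $q$. Put $m=q^2+1$. By the bipartite Ramsey theorem, for large $k$ there are $m$ hubs and $m$ collectors between which this pair is always the same.

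Consider the path $H_1,Y_1,H_2,\dots,H_m$ through these nodes and the connecting relays. Freezing everything else at $0$ leaves a chain. By the proof of Theorem 7, there are errors and two settings of $H_1$ that give different values to $H_m$, and hence to every $H_i$. Two hubs $H_i,H_j$ with $i<j$ receive the same ordered pair of values.

Since $F_{Y_{j-1}H_i}=F_{Y_{j-1}H_j}$, the step from $Y_{j-1}$ to $H_j$ can be reproduced from $Y_{j-1}$ to $H_i$. Freeze everything off the resulting cycle at $0$. This submodel has two solutions, a contradiction. ∎

## 6. Conclusion

Can the correspondence of [6] between causal irrelevance and path interception be made exact by strengthening the control that parents have over their children? For recursive models with private errors it can, and Theorem 7 gives the precise amount needed. With feedback, no fixed finite domain supports that amount on all graphs. For complete control the admissible domain sizes are known exactly, and the least of them doubles with each unit of feedback number.

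Three questions remain. We have not shown that $a+b>3/2$ ensures transitivity in cyclic models with nonadditive errors. We do not know whether the bound behind Theorem 13 can be made exponential throughout its range. Finally, the least $q$ that allows complete control on all graphs with $n$ nodes lies between $2^{\Omega(\sqrt n)}$ and $2^n$, by Theorems 11 and 8, and we have not closed this gap.

## Appendix A. Proof of the covering lemma

Enlarge the probability space so that each coordinate $j$, independently of the others, may be *marked*. Do this so that $P(x_j=t,\ j\text{ marked})$ equals $\varepsilon/q$ for $t\in A_j$ and $0$ otherwise. Fix an ordering of $D$.

*Nearly disjoint sets.* Let $\ell=\lceil\log_2q\rceil$, and let $r$ be the least integer with $r^{\varepsilon^2/4}\ge4$. A word in $\{1,\dots,r\}^\ell$ agrees in more than $\varepsilon^2\ell/4$ places with at most
$$2^\ell r^{\ell-\varepsilon^2\ell/4}\le r^\ell/q$$
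words. So we can greedily choose $q$ words, any two of which agree in at most $\varepsilon^2\ell/4$ places. Thus any block of $r\ell$ coordinates contains a family of $q$ sets of size $\ell$ whose pairwise intersections have size at most $\varepsilon^2\ell/4$.

*The gain from one block.* Fix such a family and a set $B\subseteq D$ with $|B|\le\theta q$. For $S$ in the family, call $j\in S$ *useful* if

- $j$ is marked;
- $g(x^S)\notin B$;
- $x_j$ is the least element of $A_j$ that yields the value $g(x^S)$ when placed in position $j$ of $x^S$.

Conditionally on all other coordinates, $j$ is useful with probability at least $\varepsilon q\cdot\varepsilon/q=\varepsilon^2$. Under the same conditioning, for any given $y$, the probability that $j$ is useful and $g(x^S)=y$ is at most $\varepsilon/q$.

Call $S$ *good* if it has at least $\varepsilon^2\ell/2$ useful elements. Then $P(S\text{ good})\ge\varepsilon^2/2$. If $T$ is another set of the family, a good $S$ has at least $\varepsilon^2\ell/4$ useful elements outside $T$. The value $g(x^T)$ does not depend on coordinates outside $T$, so Markov's inequality gives
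$$P\big(S\text{ good},\ g(x^S)=g(x^T)\big)\le\frac{\ell\varepsilon/q}{\varepsilon^2\ell/4}=\frac4{\varepsilon q}.$$

Let $N_y$ count the good sets $S$ with $g(x^S)=y$, and let $Z$ count the values $y$ with $N_y>0$. All these values lie outside $B$. We have
$$E\sum_yN_y\ge\frac{\varepsilon^2q}2,\qquad E\sum_yN_y^2\le q+q^2\cdot\frac4{\varepsilon q}\le\frac{5q}\varepsilon.$$
By the Cauchy–Schwarz inequality, $(E\sum_yN_y)^2\le EZ\cdot E\sum_yN_y^2$. Hence $EZ\ge\varepsilon^5q/20$.

*Many blocks.* Let $J=\lceil160/\varepsilon^5\rceil$ and $C=2Jr$, so that there is room for $J$ disjoint blocks. Reveal them in turn, taking $B$ to be the set of values obtained from subsets of the individual earlier blocks. This set is independent of the current block.

Let $p_0$ be the probability of ending with at most $\theta q$ values. Before each block we have $|B|\le\theta q$ with probability at least $p_0$. The expected final number of values is therefore at least $Jp_0\varepsilon^5q/20\ge8p_0q$. It is at most $q$, so $p_0\le1/8$. ∎

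## Appendix B. Counterexamples at and below the threshold

Let $a,b$ be rational with $a<1$ and $a+b\le3/2$. Increasing them if necessary, we may assume that $1/2\le a<1$ and $b=3/2-a$. Choose a power of two $n\ge2/(1-a)$. Then choose a multiple $q$ of $n$ such that $bq/n$ is an integer and $(1-a)q\ge n+1$.

A partition of $D$ has *type* $(m,s)$ if its classes are $m$ *blocks* of size $s$ and $q-ms$ singletons. A *link* from a partition $P$ to a partition $P'$ is a set of maps $D\to D$ such that

- each map sends every class of $P$ into a class of $P'$;
- each map takes at least $aq$ values;
- each element of $D$ has at least $bq$ different images under the maps.

A link serves as a mechanism whose error selects the map. We use three kinds.

**Shrinking,** from type $(m,s)$ to $(m,s-1)$, where $m\le n/2$ and $m(s-1)\ge bq$. Form $P'$ by detaching one element from each block. Let $h$ send each detached element to another element of its old block, and fix everything else. The link consists of the maps $\pi h$, where $\pi$ is any permutation preserving the partition $P'$, together with all maps obtained by changing $h$ at one singleton of $P$. Each map takes at least $q-m-1\ge aq$ values. An element of a block has at least $m(s-1)\ge bq$ images, and a singleton has $q$.

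**Doubling,** from type $(m,bq/m)$ to $(2m,q/2m)$, where $2m$ divides $n$. Let $h$ send the $m$ blocks of $P$ onto $m$ distinct blocks of $P'$. Let it send the $(1-b)q\le q/2$ singletons injectively into the other half of $D$. Then $h$ takes $q/2+(1-b)q=aq$ values. The link consists of the maps $\pi h$ with $\pi$ preserving $P'$. These permutations act transitively on $D$, so every element has $q$ images.

**Dissolving,** from type $(j,q/n)$ to $(j-1,q/n)$, where $1\le j\le n$. Form $P'$ by breaking one block into singletons. Let $h$ collapse that block to one of its elements and fix everything else. The link consists of all maps obtained by redefining $h$ to be an arbitrary constant on one class of $P$. Each takes at least $q-2q/n\ge aq$ values, and every element has $q$ images.

Start with the partition of type $(1,q)$. Shrink until the type is $(1,bq)$, and then double to $(2,q/2)$. Repeat the shrinking and doubling until the type is $(n,q/n)$. Finally, dissolve the blocks one at a time, so that only singletons remain.

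Use these links, in order, as the mechanisms of a chain $X_0\to X_1\to\dots\to X_L$, with $X_0=u_0$ ranging over $D$. The model is recursive and has private errors, control at least $a$ and spread at least $b$. Each variable is relevant to the next, since $aq\ge2$.

For fixed errors, the values taken by $X_i$ as $X_0$ varies lie in one class of the $i$th partition. The last partition has only singletons, so $X_L$ does not change. Nor does it change if an intermediate variable is frozen. Hence $(X_0\not\to X_L\mid\emptyset)$, and transitivity fails. ∎
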